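\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Non-Robustness of Bayesian Inference\\ without Schwartz' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior used in a computation is seldom known exactly. Can an arbitrarily small error in it cause an error in the posterior which no amount of data removes? Owhadi and Scovel showed that it can, even when the exact prior has Kullback-Leibler support at the true parameter, and their proof rests on Schwartz' consistency theorem. Is a consistency theorem needed? We prove their Main Theorem, with its quantitative refinement and under fewer hypotheses, from Bayes' formula for two points and one integration. By a second short argument we extend their non-robustness theorem for a fixed prior to all priors.
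\end{abstract}

\section{Introduction and motivations}

When a prior is truncated or discretized, a little of its mass is moved, and one hopes that a large sample will make the change irrelevant. Does closeness of two priors in total variation keep their posteriors close as the sample grows? Does it help to know that one of the two priors is consistent? If not, how much theory is needed to see why?

Owhadi and Scovel \cite{OS} made the first two questions precise by adapting the {\em qualitative robustness} of Hampel \cite{Hampel} and Cuevas \cite{Cuevas}, and their Main Theorem \cite[Thm.~4.1]{OS} answers both negatively. They add to a Dirac mass at a false parameter a small multiple of a prior with Kullback-Leibler support at the true one, and apply Schwartz' theorem \cite[Thm.~6.1]{Schwartz} to the mixture. To do so they need jointly measurable densities, the lower semicontinuity of the Kullback-Leibler divergence, Pinsker's inequality and uniformly consistent tests. They then transfer the resulting convergence to the space of measures on measures. The account of Owhadi, Scovel and Sullivan \cite{OSS} also invokes Schwartz' theorem, and we know of no earlier proof which avoids it.

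We keep their idea of contaminating a Dirac mass, and observe that {\em the contamination may itself be a Dirac mass}, because an atom at the true parameter already gives Kullback-Leibler support there. The posterior is then an explicit fraction. In this way (1) we prove the Main Theorem in a few lines, quoting no consistency theorem and not even the law of large numbers, (2) we remove its assumptions that the model be dominated and open, and (3) we obtain an explicit sample size beyond which robustness fails. Sections \ref{sec_pflem} and \ref{sec_pfmain} contain the entire proof. As an independent complement, (4) we remove Kullback-Leibler support, domination and Schwartz' theorem from the results of \cite{OS} on a fixed prior.

The tools are classical. The behavior of the Hellinger affinity under products goes back to Kakutani \cite{Kakutani}. Bounding a posterior probability by its square root is a device found in Walker \cite[Thm.~4]{Walker}, and Choi and Ramamoorthi \cite[Thm.~3.7]{CR} use the affinity in one step of their proof of Schwartz' theorem. For (4) we use the fact that a draw from the posterior can be exchanged with the true parameter, known in statistical physics as the Nishimori identity, see e.g.~Zdeborov\'a and Krzakala \cite{ZK}. Our contribution is the observation that these tools suffice.

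\section{Qualitative Robustness under Perturbations of the Prior}
\label{sec_def}

We work in the setting of Owhadi and Scovel \cite[Sec.~2]{OS}. The sample space $X$ and the parameter space $(\Theta,d)$ are Borel subsets of Polish metric spaces. For a separable metric space $S$, let $\M(S)$ be its set of Borel probability measures with the weak topology. Write $B_r(c)$ for the open ball of radius $r$ about $c$, and $A^r:=\bigcup_{c\in A}B_r(c)$. The total variation and Prokhorov metrics on $\M(S)$ are $d_{tv}(m,m'):=\sup_A|m(A)-m'(A)|$ and
\begin{equation}
\label{eq_pr}
d_{Pr}(m,m'):=\inf\bigl\{r>0:\ m(A)\le m'(A^r)+r\ \text{ for all Borel } A\bigr\}.
\end{equation}
For $\mu\in\M(X)$, the Ky Fan distance between two $\M(\Theta)$-valued random variables on $(X^\infty,\mu^\infty)$ is
\begin{equation}
\label{eq_kf}
\alpha_\mu(Z,W):=\inf\bigl\{r\ge 0:\ \mu^\infty\bigl(d_{Pr}(Z,W)>r\bigr)\le r\bigr\}.
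\end{equation}
See Dudley \cite[Secs.~9.2, 11.3]{Dudley} for these metrics.

A {\em model} is a measurable map $P:\Theta\to\M(X)$, and $\E_\theta$ denotes expectation under $P_\theta^\infty$. For a prior $\pi\in\M(\Theta)$, let $\pi_n$ be the posterior given $x^n=(x_1,\dots,x_n)$, regarded as an $\M(\Theta)$-valued random variable on $X^\infty$. A posterior is determined only up to a null set of the marginal law of $x^n$. As is done in the proofs of \cite{OS}, we use versions which are carried by the support of the prior for every sample.\footnote{This can always be arranged, by setting $\pi_n=\pi$ on the exceptional null set. Some such convention is needed for \cite[Thm.~4.1]{OS} to hold: if $X=\Theta=\{0,1\}$ and $P_\theta=\delta_\theta$, then $\delta_{x_1}$ is a version of the posterior of every prior.} In particular, a Dirac prior is its own posterior.

The definition in \cite[Def.~2.1]{OS} imposes two requirements, one for perturbations of the data generating distribution and one for perturbations of the prior. The theorems of \cite{OS} do not perturb the data generating distribution, so the first requirement holds trivially and the following remains.

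\begin{defn}
\label{def_qr}
Let $\Z\subset\M(\Theta)\times\M(\Theta)\times\M(X)$ be a set of admissible triples. Call $\delta>0$ {\em valid for} $\epsilon>0$ if every $(\pi,\pi',\mu)\in\Z$ with $d_{tv}(\pi,\pi')<\delta$ satisfies
\[
\alpha_\mu(\pi_n,\pi'_n)<\epsilon\quad\text{for all sufficiently large } n .
\]
The inference is {\em qualitatively robust with respect to} $\Z$ if every $\epsilon>0$ has a valid $\delta$.
\end{defn}

Here the threshold for $n$ may depend on the triple. This is the weakest form of the definition, so our negative results also apply when the threshold must be uniform, or when the inequality is required for all $n$.

Finally, let $K$ denote the Kullback-Leibler divergence. A prior $\pi$ has {\em Kullback-Leibler support at} $\theta^*$, written $\pi\in\mathcal K(\theta^*)$, if
\[
\pi\bigl\{\theta:\ K(P_{\theta^*},P_\theta)\le r\bigr\}>0\quad\text{for all } r>0 .
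\]
All we use about $K$ is that $K(P_{\theta^*},P_{\theta^*})=0$, so that every prior with an atom at $\theta^*$ belongs to $\mathcal K(\theta^*)$.

\section{The Hellinger Affinity}

Consider two parameters $\theta^*,\theta$ with $P_{\theta^*}\ne P_\theta$. Let $p$ and $q$ be the densities of $P_{\theta^*}$ and $P_\theta$ with respect to $\nu:=P_{\theta^*}+P_\theta$. Their Hellinger affinity satisfies
\begin{equation}
\label{eq_h}
h:=\int\sqrt{pq}\,d\nu=1-\frac12\int\bigl(\sqrt p-\sqrt q\bigr)^2d\nu<1 .
\end{equation}
The following bound takes the place of Schwartz' theorem.

\begin{lem}
\label{lem_two}
For $0<a<1$, the prior $\pi:=a\delta_{\theta^*}+(1-a)\delta_\theta$ satisfies
\[
\E_{\theta^*}\,\pi_n\{\theta\}\le \frac{h^n}{\sqrt a},\qquad n\ge 1 .
\]
\end{lem}

\section{Main Results}

For $\theta^*\in\Theta$ and $\rho>0$, the admissible set of the Main Theorem of Owhadi and Scovel is
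\[
\Z_\rho(\theta^*):=\bigl\{(\pi,\pi',P_{\theta^*}):\ \pi\in\mathcal K(\theta^*),\ d_{tv}(\pi,\pi')<\rho\bigr\}.
\]
They assume that the model is injective, dominated and open onto its image. We need only injectivity. We also assume, as they do implicitly, that $\Theta$ has more than one point, since otherwise there is only one prior.

\begin{thm}
\label{thm_main}
Let the model $P$ be injective. Then for every $\theta^*\in\Theta$ and every $\rho>0$, the inference fails to be qualitatively robust with respect to $\Z_\rho(\theta^*)$. More precisely, if
\[
0<\epsilon<\min\Bigl(1,\ \sup_{\theta\in\Theta}d(\theta^*,\theta)\Bigr),
\]
then for every $\delta>0$ there is a triple $(\pi,\pi',P_{\theta^*})\in\Z_\rho(\theta^*)$ with $d_{tv}(\pi,\pi')<\delta$ and
\[
\alpha_{P_{\theta^*}}(\pi_n,\pi'_n)\ge\epsilon\quad\text{for all sufficiently large } n .
\]
\end{thm}

\begin{rmk}
\label{rmk_more}
The refinements noted in \cite{OS} follow as well.
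\begin{enumerate}
\item[(a)] If $D$ is the diameter of $\Theta$, then $\sup_\theta d(\theta^*,\theta)\ge D/2$ by the triangle inequality. Hence no $\epsilon<\min(D/2,1)$ has a valid $\delta$, which is the brittleness statement of \cite[Rmk.~4.2]{OS}.
\item[(b)] In the proof, $\pi'$ does not depend on $\delta$, and $\pi\to\pi'$ in total variation as $\delta\to0$. Hence $d_{tv}$ may be replaced in Definition \ref{def_qr} by any weaker metric.
\item[(c)] The lower bound $\epsilon$ also holds for the Prokhorov distance between the {\em laws} of $\pi_n$ and $\pi'_n$. We verify this after the proof.
\end{enumerate}
\end{rmk}

Owhadi and Scovel also fix the prior and let the true parameter vary, using the admissible set
\[
\Z_\rho(\pi):=\bigl\{(\pi,\pi',P_\theta):\ d_{tv}(\pi,\pi')<\rho,\ \theta\in\Theta\bigr\}.
\]
Now the prior is given and may have no atoms, but Schwartz' theorem is again unnecessary. Let $\mathcal N_r(\Theta)$ be the least number of open balls of radius $r$, centered in $\Theta$, which cover $\Theta$.

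\begin{thm}
\label{thm_fixed}
Let $P$ be injective and open onto its image, let $\pi$ be any prior, and let $\rho>0$. Suppose that the inference is qualitatively robust with respect to $\Z_\rho(\pi)$. If $\delta$ is valid for $\epsilon\in(0,1)$, then
\begin{equation}
\label{eq_cover}
\min(\delta,\rho,1)\le\inf_{c\in\Theta}\pi\bigl(B_r(c)\bigr)\le\frac1{\mathcal N_{2r}(\Theta)}\quad\text{for every } r>\epsilon .
\end{equation}
In particular, if $\Theta$ is not totally bounded, then robustness with respect to $\Z_\rho(\pi)$ fails for every prior $\pi$ and every $\rho>0$.
\end{thm}

\begin{rmk}
For dominated models and priors with Kullback-Leibler support at every point, the last assertion is \cite[Thm.~4.3]{OS}. The bound \eqref{eq_cover} corresponds to \cite[Thm.~4.4]{OS}, which is stated as $\delta<\min(1/\mathcal N_{2\epsilon}(\Theta),\rho)$. We do not claim that form. If $\delta=\rho$ is valid then so is every larger $\delta$, so only $\min(\delta,\rho)$ can be bounded. Moreover, the proof in \cite{OS} separates the posteriors by $r-o(1)$ with a perturbation of size at most $1/\mathcal N_{2r}(\Theta)$, and so it too gives a non-strict inequality for $r>\epsilon$.
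\end{rmk}

\section{The mechanism generating non-robustness}

A posterior probability is a ratio of two integrated likelihoods, and a proof of Schwartz' theorem must control both. The denominator is bounded from below through the Kullback-Leibler condition and the law of large numbers. The numerator involves a whole set of false parameters, and is bounded from above through uniform tests, or through the separation of mixtures as in \cite{CR}. With two atoms both difficulties vanish. The denominator is at least $a$ times the true likelihood, and the numerator is a single likelihood.

What is left is a competition between a small prior weight and exponentially growing evidence. The proof below shows that the posteriors of $\delta_\theta$ and $a\delta_{\theta^*}+(1-a)\delta_\theta$ are at least $\epsilon$ apart, for $\epsilon<\min(1,d(\theta^*,\theta))$, as soon as
\begin{equation}
\label{eq_n}
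h^n\le\sqrt a\,(1-\epsilon)^2 .
\end{equation}
Thus a sample size of order $\log(1/a)$ suffices. For example, let $P_\theta=N(\theta,1)$, $\theta^*=0$ and $\theta=1$, so that $h=e^{-1/8}$. With $a=10^{-16}$ the two priors are $10^{-16}$ apart in total variation, while their posteriors are at Ky Fan distance at least $1/2$ for all $n\ge159$.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem_two}}
\label{sec_pflem}

Put $p_n:=\prod_{i\le n}p(x_i)$ and $q_n:=\prod_{i\le n}q(x_i)$. Bayes' formula holds almost everywhere for the marginal law $aP_{\theta^*}^n+(1-a)P_\theta^n$, and hence for $P_{\theta^*}^n$. So, $P_{\theta^*}^n$-almost surely, we have $p_n>0$ and
\[
\pi_n\{\theta\}=\frac{(1-a)q_n}{ap_n+(1-a)q_n}\le\min\Bigl(1,\frac{q_n}{ap_n}\Bigr)\le\sqrt{\frac{q_n}{ap_n}} .
\]
Integrating against $p_n\,d\nu^n$ gives
$\E_{\theta^*}\pi_n\{\theta\}\le a^{-1/2}\int\sqrt{p_nq_n}\,d\nu^n=a^{-1/2}h^n$.
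\qed

\subsection{Proof of Theorem \ref{thm_main}}
\label{sec_pfmain}

Choose $\theta$ with $d(\theta^*,\theta)>\epsilon$, choose $0<a<\min(\delta,\rho,1)$, and set
\[
\pi:=a\delta_{\theta^*}+(1-a)\delta_\theta,\qquad \pi':=\delta_\theta .
\]
Then $\pi\in\mathcal K(\theta^*)$ and $d_{tv}(\pi,\pi')=a$, so the triple $(\pi,\pi',P_{\theta^*})$ is admissible and $d_{tv}(\pi,\pi')<\delta$. Since $P$ is injective, \eqref{eq_h} applies, so \eqref{eq_n} holds for all large $n$. For such $n$, Markov's inequality and Lemma \ref{lem_two} give
\[
P_{\theta^*}^\infty\bigl(\pi_n\{\theta\}>1-\epsilon\bigr)\le\frac{h^n}{\sqrt a\,(1-\epsilon)}\le1-\epsilon .
\]
Hence $\pi_n\{\theta^*\}\ge\epsilon$ with probability at least $\epsilon$. On the other hand, $\pi'_n=\delta_\theta$ gives no mass to $B_\epsilon(\theta^*)$. So on this event the set $A=\{\theta^*\}$ rules out every $r<\epsilon$ in \eqref{eq_pr}, and therefore
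\begin{equation}
\label{eq_far}
P_{\theta^*}^\infty\bigl(d_{Pr}(\pi_n,\pi'_n)\ge\epsilon\bigr)\ge\epsilon .
\end{equation}
This in turn rules out every $r<\epsilon$ in \eqref{eq_kf}, that is, $\alpha_{P_{\theta^*}}(\pi_n,\pi'_n)\ge\epsilon$.
\qed

\medskip
To verify Remark \ref{rmk_more}(c), consider the closed set $F:=\{m\in\M(\Theta):d_{Pr}(m,\delta_\theta)\ge\epsilon\}$. By \eqref{eq_far}, the law of $\pi_n$ gives $F$ mass at least $\epsilon$. The law of $\pi'_n$ gives $F^\epsilon$ no mass, because $\delta_\theta\notin F^\epsilon$. So $A=F$ rules out every $r<\epsilon$ in \eqref{eq_pr}, applied with $S=\M(\Theta)$.

\subsection{Proof of Theorem \ref{thm_fixed}}

We apply Proposition \ref{prop_draw} of the Appendix twice.

First we show that every ball has positive $\pi$-mass. Otherwise $\pi(B_{2s}(c))=0$ for some $c\in\Theta$ and $0<s<1$. For $0<a<\min(\rho,1)$, the prior $\pi':=a\delta_c+(1-a)\pi$ is at distance $a$ from $\pi$, and $C:=B_s(c)$ satisfies $\pi'(C)>0$ and $\pi(C^s)=0$. The proposition, with the two priors interchanged, provides a $\theta$ with $\alpha_{P_\theta}(\pi_n,\pi'_n)\ge s$ for infinitely many $n$. Since $a$ is arbitrarily small, $s$ has no valid $\delta$, which contradicts robustness.

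Now let $\delta$ be valid for $\epsilon$, let $r>\epsilon$, and suppose that a ball $B:=B_r(c)$ has $\pi(B)<\min(\delta,\rho,1)$. The conditioned prior $\pi':=\pi(\,\cdot\mid\Theta\setminus B)$ satisfies $d_{tv}(\pi,\pi')=\pi(B)<\min(\delta,\rho)$. The ball $C:=B_{r-\epsilon}(c)$ has $\pi(C)>0$, and $\pi'(C^\epsilon)=0$ because $C^\epsilon\subset B$. The proposition then contradicts the validity of $\delta$. This proves the first inequality in \eqref{eq_cover}.

The second is the packing argument used in \cite{OS}. Let $b>0$ be the infimum in \eqref{eq_cover}. Points at mutual distance at least $2r$ are the centers of disjoint balls of radius $r$, so there are at most $1/b$ of them. The balls of radius $2r$ about a largest such family cover $\Theta$, whence $\mathcal N_{2r}(\Theta)\le1/b$. As $\epsilon$ and $r$ may be taken arbitrarily small, $\Theta$ is totally bounded.
\qed

\section{Appendix}

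\subsection{Drawing a parameter from the posterior}

The following proposition is used only for Theorem \ref{thm_fixed}. It could be deduced from Doob's theorem \cite{Doob} that the posterior is consistent at almost every parameter with respect to the prior, whose usual proof combines martingale convergence with the Lusin-Souslin theorem, see Miller \cite{Miller}. We derive it instead from the variance of a sample mean.

\begin{prop}
\label{prop_draw}
Let $P$ be injective and open onto its image, let $C\subset\Theta$ be open, and let $0<\epsilon<1$. If two priors satisfy $\pi(C)>0$ and $\pi'(C^\epsilon)=0$, then there is a $\theta\in C$ such that $\alpha_{P_\theta}(\pi_n,\pi'_n)\ge\epsilon$ for infinitely many $n$.
\end{prop}

\begin{proof}
Draw $T$ from $\pi$, then draw $x_1,x_2,\dots$ independently from $P_T$, and then, given all of these, draw $T_n$ from $\pi_n$, independently for each $n$. By the definition of the posterior, $(T_n,x^n)$ has the same law as $(T,x^n)$.

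For a Borel set $A\subset X$, let $f_n$ be the fraction of $x_1,\dots,x_n$ which lie in $A$. Given $T$, it has mean $P_T(A)$ and variance at most $1/(4n)$. Therefore
\[
\E\bigl|P_{T_n}(A)-P_T(A)\bigr|\le\E\bigl|P_{T_n}(A)-f_n\bigr|+\E\bigl|P_T(A)-f_n\bigr|=2\,\E\bigl|P_T(A)-f_n\bigr|\le\frac1{\sqrt n}.
\]
From now on let $n$ run through the powers of $4$, so that these bounds are summable. Then, almost surely, $P_{T_n}(A)\to P_T(A)$ simultaneously for all finite unions $A$ of sets from a countable base of $X$. Every open $G\subset X$ is an increasing union of such sets, so $\liminf_n P_{T_n}(G)\ge P_T(G)$. By the Portmanteau theorem \cite[Thm.~11.1.1]{Dudley}, this inequality for all open $G$ is equivalent to the weak convergence $P_{T_n}\to P_T$. The hypothesis on $P$ says that $P^{-1}$ is continuous on $P(\Theta)$, so $T_n\to T$ almost surely. Since $C$ is open, it follows that
\[
\int_C\E_\theta\,\pi_n(\Theta\setminus C)\,\pi(d\theta)=\mathbb P\bigl(T\in C,\ T_n\notin C\bigr)\to0 .
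\]
By Fatou's lemma and $\pi(C)>0$, some $\theta\in C$ has $\liminf_n\E_\theta\,\pi_n(\Theta\setminus C)=0$.

For infinitely many $n$ this expectation is at most $(1-\epsilon)^2$, and Markov's inequality then gives $\pi_n(C)\ge\epsilon$ with $P_\theta^\infty$-probability at least $\epsilon$. The open $\pi'$-null set $C^\epsilon$ misses the support of $\pi'$, so $\pi'_n(C^\epsilon)=0$. Taking $A=C$ in \eqref{eq_pr}, we find that $d_{Pr}(\pi_n,\pi'_n)\ge\epsilon$ with probability at least $\epsilon$, and \eqref{eq_kf} gives the assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CR}
T.~Choi and R.~V. Ramamoorthi.
Remarks on consistency of posterior distributions.
In {\em Pushing the Limits of Contemporary Statistics: Contributions in Honor of Jayanta K. Ghosh}, IMS Collections 3, pages 170--186, 2008.

\bibitem{Cuevas}
A.~Cuevas.
Qualitative robustness in abstract inference.
{\em J. Statist. Plann. Inference}, 18:277--289, 1988.

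\bibitem{Doob}
J.~L. Doob.
Application of the theory of martingales.
In {\em Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem{Dudley}
R.~M. Dudley.
{\em Real Analysis and Probability}.
Cambridge University Press, 2002.

\bibitem{Hampel}
F.~R. Hampel.
A general qualitative definition of robustness.
{\em Ann. Math. Statist.}, 42:1887--1896, 1971.

\bibitem{Kakutani}
S.~Kakutani.
On equivalence of infinite product measures.
{\em Ann. of Math.}, 49:214--224, 1948.

\bibitem{Miller}
J.~W. Miller.
A detailed treatment of Doob's theorem.
arXiv:1801.03122, 2018.

\bibitem{OS}
H.~Owhadi and C.~Scovel.
Qualitative robustness in Bayesian inference.
{\em ESAIM Probab. Stat.}, 21:251--274, 2017.
Statements are numbered here as in arXiv:1411.3984.

\bibitem{OSS}
H.~Owhadi, C.~Scovel, and T.~J. Sullivan.
On the brittleness of Bayesian inference.
{\em SIAM Review}, 57(4):566--582, 2015.

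\bibitem{Schwartz}
L.~Schwartz.
On Bayes procedures.
{\em Z. Wahrsch. Verw. Gebiete}, 4:10--26, 1965.

\bibitem{Walker}
S.~Walker.
New approaches to Bayesian consistency.
{\em Ann. Statist.}, 32(5):2028--2043, 2004.

\bibitem{ZK}
L.~Zdeborov\'a and F.~Krzakala.
Statistical physics of inference: thresholds and algorithms.
{\em Adv. Phys.}, 65:453--552, 2016.

\end{thebibliography}

\end{document}
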